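\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\sG}{\mathsf G}
\newcommand{\sV}{\mathsf V}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dft}{def}

\begin{document}

\title[On the cost of heavy-tailed noise in regression]{On the cost of heavy-tailed noise in random-design regression over symmetric convex classes}
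\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the deviation bounds that can be achieved in regression under Gaussian noise and under noise that only has a bounded conditional variance. The regression function belongs to any symmetric convex class, the loss is any seminorm, the features are i.i.d.\ with any distribution, and worst cases are taken conditionally on the features. For $\delta\in[e^{-n},1/16]$, we prove that an accuracy which is attainable with probability $1-\delta$ from $n$ Gaussian observations is attainable, up to a factor $O(\ln n)$, from $O(n\ln\ln n)$ heavy-tailed ones. Both logarithms disappear for a linear functional. The estimator uses neither the variance nor the distribution of the features, but it is not meant to be computationally efficient. An example shows that, at this sample size, a loss of order $\ln n/(\ln\ln n)^2$ can occur.
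\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting and main results}

Let $\bX=(X_1,\dots,X_n)$ be i.i.d.\ features with distribution $\mu$ on a measurable space $\cX$, and suppose that we observe
\[
Y_i=f(X_i)+\varepsilon_i\,,\qquad i\in\llbracket 1,n\rrbracket\,.
\]
Ben-Hamou and Guyader \cite{BG} studied the estimation of $f$ at a point when $f$ is Lipschitz on $\R^d$ and $\mu$ gives mass at least $\rho h^d$ to balls of radius $h$. Their lower bound uses Gaussian noise, their median-of-means upper bound only uses a variance, and the two have the same order. Heavy tails are thus harmless in that model. We ask to what extent this is a general law, valid even for problems whose minimax rate is unknown.

\begin{Ass}\label{ass}
The model satisfies:
\begin{enumerate}
\item[(i)] The function $f$ belongs to a known convex class $\cF$ with $\cF=-\cF$. Errors are measured with a known seminorm $\|\cdot\|$ on the span of $\cF$.
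\item[(ii)] Given $\bX$, the law of $\varepsilon$ belongs to the set $\cP_\sigma$ of laws with independent centered coordinates of variance at most $\sigma^2$, where $\sigma>0$.
\end{enumerate}
\end{Ass}

Nothing is required of $\mu$, and $\cF$ may be unbounded. Linear models, $\ell_1$ balls, and H\"older, Besov or reproducing kernel balls are covered. The loss may be the error at a point, an $L_p$ or uniform norm, or a norm of a derivative. Estimators take values in the completion of the span of $\cF$. As is customary in this generality, suprema and selections are taken to be measurable.

For a design $\bx\in\cX^n$, write $f(\bx)=(f(x_1),\dots,f(x_n))$, and consider the minimax deviation probability
\[
\alpha^{\sV}(\bx,t):=\inf_{\hat f}\ \sup_{f\in\cF,\ P\in\cP_\sigma}P\left(\big\|\hat f\big(f(\bx)+\varepsilon\big)-f\big\|>t\right).
\]
Let $\alpha^{\sG}(\bx,t)$ be the same quantity when $P$ is restricted to $\mathcal N(0,\sigma^2I_n)$. The best deviation bounds at level $\delta$ are
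\[
\sV_n(\delta):=\inf\{t\ge0:\E\,\alpha^{\sV}(\bX,t)\le\delta\}\,,\qquad
\sG_n(\delta):=\inf\{t\ge0:\E\,\alpha^{\sG}(\bX,t)\le\delta\}\,.
\]
Clearly $\sG_n(\delta)\le\sV_n(\delta)$. Our main result goes in the other direction.

Let $B^*$ be the set of linear forms $\ell$ such that $\ell\le\|\cdot\|$. Let $\cL\subset B^*$ be a smallest set with $\|f\|\le2\sup_{\ell\in\cL}\ell(f)$ on $\cF$, and put
\[
D:=n\wedge\ln|\cL|\,,\qquad \Lambda:=1+\ln_+\left(\frac{D}{\ln(1/\delta)}\right).
\]
For $\delta\in[e^{-n},1/16]$, we always have $\Lambda\le\ln n$. If the loss is the error on one linear functional, then $|\cL|\le2$ and $\Lambda=1$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds under Assumption~\ref{ass}. For each $\delta\in(0,1/16]$ and $N\ge1$, there is an estimator $\hat f_N$ based on $N$ observations, depending only on $\cF$, $\|\cdot\|$ and $\delta$, such that for all $\mu$, all $\sigma$, and all $n\ge\ln(1/\delta)$ with $N\ge Cn(1+\ln\Lambda)$,
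\[
\E\left[\sup_{f\in\cF,\ P\in\cP_\sigma}P\left(\|\hat f_N-f\|>C\Lambda\,\sG_n(\delta)\ \Big|\ X_1,\dots,X_N\right)\right]\le\delta\,.
\]
In particular, $\sV_N(\delta)\le C\Lambda\,\sG_n(\delta)$.
\end{theorem}

At a fixed confidence level, heavy tails therefore never change the exponent of a polynomial rate. For pointwise estimation they only change universal constants, whatever the class and the design. One might expect the latter to hold for every loss, but it does not.

\begin{theorem}\label{thm:lower}
For all large $n$ and all $N$ with $n\le N\le n\ln n$, there are a finite set $\cX$, a distribution $\mu$, a symmetric convex class and a seminorm such that, with $\sigma=1$,
\[
\sG_n(1/16)\le\frac{72N}{n}\qquad\text{and}\qquad\sV_N(1/16)\ge\frac{\ln n}{50\ln\ln n}\,.
\]
\end{theorem}

At the sample size $N\asymp n\ln\ln n$ of Theorem~\ref{thm:main}, the largest possible ratio $\sV_N(1/16)/\sG_n(1/16)$ is thus $\ln n$, up to a factor $O((\ln\ln n)^2)$.

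\begin{remark}
In $\sG_n$ and $\sV_n$, the worst case is taken after the features are drawn. The conclusion of Theorem~\ref{thm:main} implies the usual deviation bound for each fixed $f$. In turn, $\sG_n$ is bounded by any Gaussian guarantee that holds uniformly over $\cF$ on a likely event for the design. However, $\sG_n$ may exceed the Gaussian minimax quantile in which $f$ is chosen first. Neither theorem is claimed for that other criterion.
\end{remark}

\subsection{Related work}

The closest result is that of \cite{BG}, where adaptation to $\rho$ and $\sigma$ is left open. Section~\ref{sec:lip} obtains this adaptation as a special case. Median-of-means does not give Theorem~\ref{thm:main}, because each of its $\ln(1/\delta)$ blocks must already solve the heavy-tailed problem with constant probability.

For a linear functional, a convex class and Gaussian noise, Donoho \cite{Don} showed that the fixed-design problem is governed by a modulus of continuity. See \cite{JN} for other observation schemes, and \cite{AK} for inference conditional on the features. With heavy tails, least squares can lose a power of $n$ \cite{HW}, while tournaments recover good rates in $L_2(\mu)$ under norm equivalence assumptions \cite{LM}. Mean estimation in general norms is treated in \cite{LM2}.

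Three recent works obtain Gaussian-type rates in heavy-tailed regression. El Hanchi, Maddison and Erdogdu \cite{EME} compute the Gaussian minimax quantile in linear regression, and match it under a variance bound when the features have four moments and the sample is large enough. Li and Neykov \cite{LN} characterize the $L_2(\mu)$ rate over star-shaped classes under a Bernstein-type condition. Mendelson \cite{Men} obtains bounds in terms of Gaussian widths under an $L_4$--$L_2$ equivalence. The last two use access to the $L_2(\mu)$ metric. These results allow misspecification or contamination, which we do not. Theorem~\ref{thm:main} differs from them in allowing every seminorm, with no condition linking the class to the design.

Several of our tools are borrowed. The products in Section~\ref{sec:key} are variants of Catoni's \cite{Cat}, and averaging them over a prior is the PAC-Bayesian method, used for robust regression in \cite{AC}. Averaging over subsamples goes back to bagging \cite{Bre}. Lemma~\ref{lem:hyper} combines hypercontractivity and its reverse form, following the two-point method of Bonami \cite{Bon} and Borell \cite{Bor}; see also \cite{MOS}. Lemma~\ref{lem:defect} uses a coupling in the manner of Marton \cite{Mar}, and Lemma~\ref{lem:cover} is an entropy extension argument of the type in \cite{LMPT}. Intersecting confidence sets is Lepski's idea \cite{Lep}, also used in \cite{DLLO,BG}.

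\subsection{Organization of the paper}

Section~\ref{sec:lower} describes the example behind Theorem~\ref{thm:lower}. Section~\ref{sec:key} presents the main tool, which offsets heavy tails by a small change in a subsampling distribution. Section~\ref{sec:conf} constructs the estimator, and Section~\ref{sec:lip} returns to Lipschitz regression. The remaining proofs are in Section~\ref{sec:proofs}. Throughout, $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a set, and $K:=N/n$.

\section{Lower bound}\label{sec:lower}

A pattern with a few values $a$ and many values $-1/a$ looks like noise of variance one, but not like Gaussian noise. Within a convex class, it can be erased by mixing in other patterns. We arrange such patterns along a tree, so that erasing them requires separate mixing weights at each level.

Let $\lambda=\ln n$, so that $1\le K\le\lambda$, and set
\[
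a=\lambda^2,\qquad\theta=\lambda^{-5},\qquad n_j=\lambda^{20j},\qquad u_j=\theta n_j,\qquad k_j=4Ku_j/a^2\,.
\]
Let $L$ be the largest integer with $n_{L+1}\le n$. Take disjoint sets $\cX_1,\dots,\cX_L$ with $n^3$ points each. The measure $\mu$ spreads mass $n_j/n$ uniformly on $\cX_j$, and puts the rest on one extra point, at which all our functions vanish.

A \emph{word} of length $j$ is a sequence $(A_1,\dots,A_j)$ with $A_i\subset\cX_i$ and $|A_i|\le k_i$. To each word $v$ of length $j-1<L$ we attach a set $U_v\subset\cX_j$, to be chosen later. A \emph{leaf} is a word $\omega=(A_1,\dots,A_L)$ such that $A_j\subset U_{\omega_{j-1}}$ for all $j$, where $\omega_j$ denotes its prefix of length $j$. On $\cX_j$, define
\[
f_\omega=a\,\ind_{A_j}-a^{-1}\ind_{U_{\omega_{j-1}}\setminus A_j}\,.
\]
We also add every word $v$ to $\cX$ as a point of mass zero, with $f_\omega(v)=1$ if $v$ is a prefix of $\omega$, and $f_\omega(v)=0$ otherwise. With $\omega$ ranging over the leaves, let
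\[
\cF=\Big\{\sum_\omega\beta_\omega f_\omega:\ \sum_\omega|\beta_\omega|\le1\Big\}\,,\qquad\|f\|=\max_\omega\sum_{j=1}^L|f(\omega_j)|\,.
\]

\begin{proposition}\label{prop:lower}
For large $n$ and $\sigma=1$, the sets $U_v$ can be chosen so that $\sG_n(1/16)\le72K$ and $\sV_N(1/16)\ge L/2$.
\end{proposition}

Since $L\ge\lambda/(20\ln\lambda)-2$, Theorem~\ref{thm:lower} follows.

\begin{remark}
Some structure on $\cF$ is necessary in Theorem~\ref{thm:main}. Let $\mu$ be uniform on $[0,1]$, let the loss be $|f(0)|$, and let $\cF$ consist of $0$ and the $\{-1,1\}$-valued functions with $f(0)=1$. The statistic $\sum Y_i^2$ shows that $\sG_n(\delta)=0$ for large $n$, whereas Rademacher noise gives $\sV_N(\delta)\ge1/2$ for all $N$.

Nor is there such a comparison on a single fixed design. If each coordinate of an arbitrary vector of $\R^n$ is observed once, the uniform error has order $\sqrt{\ln n}$ under Gaussian noise and $\sqrt n$ under a variance bound.
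\end{remark}

\section{Subsampled versions of linear statistics}\label{sec:key}

\subsection{A key lemma}

We fix a random variable $\xi\in(0,3/2]$ and a constant $A\ge1$ such that
\begin{equation}\label{eq:xi}
\E\xi=1,\qquad\var\xi-\E\ln\xi\le\frac1{12},\qquad
\P(s\xi\in\cdot)\le As^{-1/8}\,\P(\xi\in\cdot)\quad\text{for }0<s\le1\,.
\end{equation}
To obtain one, let $\zeta$ have density $\frac{1-\eta}{\eta}\ind_{[1-\eta,1]}(z)+\frac\eta8z^{-7/8}$ on $(0,1]$, and take $\xi=\zeta/\E\zeta$. For a small enough $\eta$, we have $\xi\le3/2$ and the second condition holds. The third holds because the density lies between two positive multiples of $z^{-7/8}$.

For $s\in[0,1]^N$, let $\E_s$ refer to the following experiment. Draw independent copies $\xi_i$ of $\xi$ and set $p_i=s_i\xi_i/2$. Given $p$, form $S\subset\llbracket1,N\rrbracket$ by including each $i$ independently with probability $p_i$. Let $\pi_s$ be the law of $S$. For $s=\mathbf 1=(1,\dots,1)$, this is the uniform law $\pi$ on subsets. We write $TF(p)=\E[F(S)\mid p]$, and note that the operator $T$ does not depend on $s$.

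\begin{lemma}\label{lem:hyper}
For every $s\in(0,1]^N$ and every real function $F$ of $S$,
\[
\E_s\big[(TF)^2\big]\le\exp\big(\E_s\ln T(F^2)\big)\,.
\]
\end{lemma}

\subsection{From heavy tails to subsampling}

Let $M\ge1$. Suppose that each subset $S$ comes with weights $w(S)\in\R^N$ that vanish outside $S$ and satisfy $|w(S)|^2\le M$. No relation between the weights of different subsets is assumed. Put $\bar w_i=Tw_i$ and $\kappa_i=T(w_i^2)$, and define, for $z\in\R^N$,
\[
\Psi_\pm(z)=\prod_{i=1}^N\big(1\pm\bar w_iz_i+\kappa_iz_i^2\big)\,,\qquad
\cE_w(z)=\tfrac12\,\E_{\mathbf 1}\big[\Psi_+(z)+\Psi_-(z)\big]\,.
\]

\begin{proposition}\label{prop:key}
There is a universal constant $C_1$ such that:
\begin{enumerate}
\item[(a)] $\cE_w\ge1$, and $\E\,\cE_w(\varepsilon)\le e^{\tau^2M}$ whenever the law of $\varepsilon$ is in $\cP_\tau$.
\item[(b)] If $\cE_w(z)\vee\cE_w(z')\le e^{4M}$, there is a probability $\pi'\le e^{M/8}\pi$ on subsets with
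\[
\big|\E_{S\sim\pi'}\langle w(S),z-z'\rangle\big|\le C_1M\,.
\]
\end{enumerate}
\end{proposition}

The order $M$ is what Gaussian noise would give with probability $1-e^{-M}$. The law $\pi'$ is obtained by sampling the influential coordinates less often. Doing so changes the weights, and may make other coordinates influential. We therefore find $\pi'$ as a fixed point, and Lemma~\ref{lem:hyper} shows that a fixed point modifies few coordinates.

\section{Construction of the estimator}\label{sec:conf}

\subsection{Consequences of a Gaussian bound}\label{subsec:gauss}

In this subsection, $\sigma=1$, $\delta\in[e^{-n},1/16]$, $m=\frac12\ln(1/\delta)$ and $t>\sG_n(\delta)$. Thus $\ln4\le m\le n/2$. A design $\bx$ of any length is called \emph{good} if
\begin{enumerate}
\item[(G1)] every $f\in\cF$ with $|f(\bx)|\le\sqrt m/3$ satisfies $\|f\|\le t$;
\item[(G2)] for all $r\ge0$, every subset of $\{f\in\cF:|f(\bx)|\le r\}$ whose mutual $\|\cdot\|$-distances exceed $2t$ has at most $2e^{r^2}$ elements.
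\end{enumerate}
A good design stays good when points are added. The \emph{defect} $\dft(\bx)$ is the least number of points of $\cX$ that must be added to $\bx$ to make it good. The next lemma is all that we use about the Gaussian problem.

\begin{lemma}\label{lem:good}
If $\alpha^{\sG}(\bx,t)<e^{-m}$, then $\bx$ is good. Hence $(X_1,\dots,X_n)$ is good with probability at least $1-e^{-m}$, and every defect is at most $n$.
\end{lemma}

Independence of the features turns this single probability bound into a tail bound for the defect.

\begin{lemma}\label{lem:defect}
Let $K\ge8$, let $S\sim\pi$ be independent of $X_1,\dots,X_N$, and write $\bX_S=(X_i)_{i\in S}$. For all $k\ge0$,
\[
\P\big(\dft(\bX_S)>k\big)\le2e^{-K(k+m)/100}\,.
\]
\end{lemma}

On a design with a small defect, few linear forms suffice to approximate the seminorm.

\begin{lemma}\label{lem:cover}
Let $R\ge1$, $r\ge0$ and $\dft(\bx)\le k$. There is a set $\cL'\subset B^*$ with $|\cL'|\le2e^{r^2}(3R)^k$ such that
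\[
\|f\|\le\max_{\ell\in\cL'}\ell(f)+14t
\]
for all $f\in\cF$ with $\|f\|\le Rt$ and $|f(\bx)|\le r$.
\end{lemma}

\subsection{Confidence sets}

From now on $\bX=(X_1,\dots,X_N)$. A \emph{test} is a continuous function $\phi:\R^N\to[0,\infty)$ such that
\begin{equation}\label{eq:test}
\E\,\phi(\varepsilon)\le\tau^2\delta/4\qquad\text{for all $\tau\in(0,1]$ and all laws of $\varepsilon$ in $\cP_\tau$}\,.
\end{equation}
It defines the confidence set $\cC_{\phi,\sigma}(y)=\{f\in\cF:\phi((y-f(\bX))/\sigma)\le1\}$. The best width of such sets is
\[
W(\sigma):=\inf_\phi\ \sup_{y\in\R^N}\ \diam\cC_{\phi,\sigma}(y)\,.
\]
This is a function of the observed design, which does not involve $\mu$.

\begin{proposition}\label{prop:width}
There is a universal constant $C$ such that, if $\delta\in[e^{-n},1/16]$ and $N\ge Cn(1+\ln\Lambda)$, then
\[
\P\big(W(\sigma)>C\Lambda\,\sG_n(\delta)\big)\le\delta/4\,.
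\]
\end{proposition}

The proof starts from many linear forms that describe the seminorm. Proposition~\ref{prop:key} and Lemma~\ref{lem:cover} allow us to halve their complexity at an additive cost $O(\sG_n(\delta))$. The factor $\Lambda$ counts the halvings.

\subsection{From $\sigma$-dependent sets to a $\sigma$-independent estimator}

We deduce Theorem~\ref{thm:main}. We may assume that the seminorm does not vanish on $\cF$. Then $W(\sigma)>0$. Indeed, any point of $\cC_{\phi,\sigma}(Y)$ is an estimator, so Lemma~\ref{lem:good} and (G1), after rescaling, show that $W(\sigma)\ge\|f\|$ whenever $f\in\cF$ and $|f(\bX)|\le\sigma\sqrt m/3$.

For each $k\in\mathbb Z$, choose a test $\phi_k$ whose width at scale $2^k$ is at most $2W(2^k)$. The sets
\[
\cD_k=\bigcap_{j\ge k}\cC_{\phi_j,2^j}(Y)
\]
are nested. Let $d_*$ be the infimum of the diameters of the non-empty ones. If $d_*>0$, let $\hat f_N$ be a point of a non-empty $\cD_k$ of diameter at most $2d_*$, or $0$ if all are empty. If $d_*=0$, let it be the common point of the closures of the non-empty ones. In both cases, $f\in\cD_k$ implies $\|\hat f_N-f\|\le2\diam\cD_k$.

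Let $k$ satisfy $\sigma\le2^k<2\sigma$. By \eqref{eq:test} and Markov's inequality, for every design, every $f$ and every $P\in\cP_\sigma$,
\[
P(f\notin\cD_k)\le\sum_{j\ge k}\sigma^24^{-j}\,\delta/4\le\delta/3\,.
\]
Outside this event, $\|\hat f_N-f\|\le4W(2^k)$. Multiplying the responses by $\sigma2^{-k}\le1$ keeps the regression function in $\cF$, so the value of $\sG_n(\delta)$ at noise level $2^k$ is at most twice its value at level $\sigma$. Proposition~\ref{prop:width}, applied at level $2^k$, now proves Theorem~\ref{thm:main}, since $\delta/3+\delta/4<\delta$.

\section{Lipschitz regression}\label{sec:lip}

To use Theorem~\ref{thm:main}, it is enough to analyze one estimator under Gaussian noise. That estimator may be tuned with full knowledge of $\mu$ and $\sigma$.

\begin{corollary}\label{cor:lip}
Let $\cX$ be a metric space, $x\in\cX$ and $\delta\in(0,1/16]$. There is an estimator, depending neither on $\mu$ nor on $\sigma$, such that for every $1$-Lipschitz $f$ and every noise satisfying Assumption~\ref{ass}(ii),
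\[
\P\big(|\hat f_N(x)-f(x)|>Ch\big)\le\delta
\quad\text{whenever}\quad
N\mu(\mathcal B(x,h))\Big(1\wedge\frac{h^2}{\sigma^2}\Big)\ge C\ln(1/\delta)\,.
\]
Here $C$ is universal and $\mathcal B(x,h)$ is the closed ball of radius $h$.
\end{corollary}

Indeed, suppose that $\nu$ of $n$ features fall in the ball. Under Gaussian noise, the average of their responses errs by more than $2h$ with probability at most $2e^{-\nu h^2/(2\sigma^2)}$. The expectation of this bound is at most $2e^{-I/3}$, where $I=n\mu(\mathcal B(x,h))(1\wedge h^2/\sigma^2)$. So $I\ge4\ln(1/\delta)$ implies both $\sG_n(\delta)\le2h$ and $n\ge\ln(1/\delta)$, and Theorem~\ref{thm:main} applies with $\Lambda=1$.

In the model of \cite{BG}, one may take
\[
h=\left(\frac{C\sigma^2\ln(1/\delta)}{\rho N}\right)^{\frac1{d+2}},
\]
provided that this is at most $\sigma$ and at most the diameter of the support. In that range, their deviation bound is attained without knowing $\rho$, $\sigma$ or $d$.

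\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Choice of the sets.} Since $k_i\le4\lambda^{-8}n_i$, the number of words of length $j-1$ is at most $\prod_{i<j}(n^3+1)^{k_i}\le e^{n_{j-1}}$. Choose the sets $U_v$ independently, keeping each point of $\cX_j$ with probability $\theta$. Write $\#U$ for the number of sample points in $U$.

Consider a sample of size $n$ and one of size $N$. With probability $1-o(1)$, neither has a repeated point in $\bigcup_j\cX_j$, and all the counts $\#\cX_j$ are within ten percent of their means. Given such samples, $\#U_v$ and $\#(U_v\cap U_{v'})$ are binomial, with means at least $0.9\lambda^{10}n_{j-1}$ for distinct words of length $j-1$. By Chernoff's inequality and a union bound, with probability $1-o(1)$ we have, for all $j$ and all such words,
\begin{align}
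u_j/2\le\#U_v\,,\quad\#(U_v\cap U_{v'})&\le2\theta u_j&&\text{in the sample of size }n,\label{eq:dn}\\
\#U_v&\le2Ku_j&&\text{in the sample of size }N.\label{eq:dN}
\end{align}
By Fubini's theorem, we can fix the sets so that these events, and the absence of repetitions, have probability $1-o(1)$. We work on these events.

\emph{Gaussian noise.} Let $\mathcal A$ be the set of vectors of $\R^n$ whose coordinates are at most $2\sqrt\lambda$ in absolute value, and whose average over the sample points of each $U_v$ is at most $\lambda^{-3}$ in absolute value. It is symmetric and convex. By \eqref{eq:dn},
\[
\P(\varepsilon\notin\mathcal A)\le\frac2n+\sum_j2e^{n_{j-1}-\lambda^9n_{j-1}/4}=o(1)\,.
\]
Take any $\hat f\in\cF$ with $Y-\hat f(\bX)\in\mathcal A$. When $\varepsilon\in\mathcal A$, the function $h=(\hat f-f)/2$ belongs to $\cF$, and $h(\bX)\in\mathcal A$. It suffices to show that $\|h\|\le36K$.

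Write $h=\sum\beta_{\omega'}f_{\omega'}$ with $\sum|\beta_{\omega'}|\le1$, and fix a leaf $\omega=(A_1,\dots,A_L)$. Let $b_j$ be the sum of $|\beta_{\omega'}|$ over the leaves that first differ from $\omega$ at position $j$, so that $\sum_jb_j\le1$. On $U=U_{\omega_{j-1}}$, the leaves with prefix $\omega_j$ contribute $h(\omega_j)f_\omega$. A leaf that differs from $\omega$ before position $j$ gives a function that is bounded by $a$ and is non-zero at no more than $2\theta u_j$ sample points of $U$.

If $\#A_j\ge u_j/(8a^2)$, averaging $h$ over the sample points of $A_j$ gives
\[
a|h(\omega_j)|\le2\sqrt\lambda+ab_j+16a^3\theta\,.
\]
Otherwise, the average of $f_\omega$ over the sample points of $U$ is at most $-1/(2a)$. For a leaf that first differs at $j$, the average of $|f_{\omega'}|$ is at most $2ak_j/u_j+1/a\le9K/a$. Hence
\[
\frac{|h(\omega_j)|}{2a}\le\lambda^{-3}+\frac{9Kb_j}{a}+4a\theta\,.
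\]
In both cases $|h(\omega_j)|\le18Kb_j+18/\lambda$. Summing over $j\le L\le\lambda$ gives $\|h\|\le36K$.

\emph{Heavy-tailed noise.} Let $f=0$, and let the $N$ noise variables be i.i.d., equal to $a$ with probability $1/(1+a^2)$ and to $-1/a$ otherwise. They are centered with variance one. Define a leaf recursively, by letting $A_j$ be the set of sample points of $U_{\omega_{j-1}}$ with response $a$. By \eqref{eq:dN}, $|A_j|$ is conditionally binomial with mean at most $k_j/2$. As $k_j\ge\lambda^{11}$, the construction succeeds with probability $1-o(1)$.

Given that it produces $\omega$, the responses equal $f_\omega$ on the sets $U_{\omega_{j-1}}$. The other responses keep their original law, and $f_\omega$ vanishes at their features. This conditional law is therefore that of the model with regression function $f_\omega$ and a noise in $\cP_1$.

Since $\|f_\omega\|=L$, the events $\{\|\hat f\|\le t\}$ and $\{\|\hat f-f_\omega\|\le t\}$ are disjoint for $t<L/2$. An estimator with worst-case deviation probability $\alpha$ thus satisfies $(1-\alpha)(2-o(1))\le1$. We conclude that $\E\,\alpha^{\sV}(\bX,t)\ge1/2-o(1)$.
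\end{proof}

\subsection{Proofs from Section~\ref{sec:key}}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Write $\|Z\|_r=(\E_sZ^r)^{1/r}$ and $\|Z\|_0=\exp\E_s\ln Z$ for $Z\ge0$. We show that, for $F\ge0$,
\begin{equation}\label{eq:hyper}
\|TF\|_2\le\|F\|_{3/2}\qquad\text{and}\qquad\|TF\|_0\ge\|F\|_{3/4}\,.
\end{equation}
The lemma follows by applying the first inequality to $|F|$ and the second to $F^2$.

Suppose first that $N=1$ and, by homogeneity, that $\E F=1$. Put $q=s/2\le1/2$ and $z=1-F(\emptyset)$. Then $F(\{1\})=1+z(1-q)/q$, so that
\[
|z|\le1\,,\qquad TF=1+(\xi-1)z\,,\qquad\E|F-1|=2(1-q)|z|\ge|z|\,.
\]
The inequalities of Jensen and Pinsker give $\ln\E F^{3/2}\ge\frac12\E[F\ln F]\ge z^2/4$. Therefore
\[
\|F\|_{3/2}^2\ge e^{z^2/3}\ge1+z^2\var\xi=\|TF\|_2^2\,.
\]

For the reverse inequality, Le Cam's bound between affinity and total variation gives $(\E\sqrt F)^2\le1-z^2/4$. By Cauchy--Schwarz, $\E F^{3/4}\le(\E\sqrt F)^{1/2}$, and so $\ln\|F\|_{3/4}\le-z^2/12$. Now let $\chi(y)=y-\ln(1+y)$. The ratio $\chi(y)/y^2=\int_0^1u(1+uy)^{-1}du$ is decreasing, and is at most $1$ for $y\ge-1/2$. Since $(\xi-1)z\ge\min(-1/2,\xi-1)$, we get
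\[
\chi\big((\xi-1)z\big)\le z^2\big[(\xi-1)^2+\chi(\xi-1)\big]\,.
\]
Taking expectations and using \eqref{eq:xi},
\[
\E\ln TF=-\E\chi\big((\xi-1)z\big)\ge-z^2(\var\xi-\E\ln\xi)\ge-z^2/12\,.
\]

For general $N$, split the coordinates into two groups and write $T=T_1T_2$, with variables $(S_1,p_1)$ and $(S_2,p_2)$. By induction and Minkowski's inequality for mixed norms, which also holds for the exponent $0$,
\begin{gather*}
\|TF\|_2\le\big\|\|T_2F\|_{L^{3/2}(S_1)}\big\|_{L^2(p_2)}\le\big\|\|T_2F\|_{L^2(p_2)}\big\|_{L^{3/2}(S_1)}\le\|F\|_{3/2}\,,\\
\|TF\|_0\ge\big\|\|T_2F\|_{L^{3/4}(S_1)}\big\|_{L^0(p_2)}\ge\big\|\|T_2F\|_{L^0(p_2)}\big\|_{L^{3/4}(S_1)}\ge\|F\|_{3/4}\,.
\end{gather*}
This proves \eqref{eq:hyper}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Since $\bar w_i^2\le\kappa_i$, all the factors of $\Psi_\pm$ are positive, and
\begin{equation}\label{eq:prod}
\Psi_+(z)\Psi_-(z)\ge\prod_i(1+\kappa_iz_i^2)\ge1\,.
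\end{equation}
Thus $\cE_w\ge1$. For fixed $p$, independence gives $\E\Psi_\pm(\varepsilon)\le\prod_i(1+\tau^2\kappa_i)\le e^{\tau^2M}$, because $\sum_i\kappa_i\le M$. This proves (a).

\emph{The fixed point.} Let $F_i(S)=w_i(S\cup\{i\})$. Then $\bar w_i=p_iTF_i$ and $\kappa_i=p_iT(F_i^2)$, and the second factors do not depend on $p_i$. The function $a_i(s)=\E_s[(TF_i)^2]$ is a polynomial in $s$. For $s\in(0,1]^N$, Lemma~\ref{lem:hyper} and \eqref{eq:xi} yield
\begin{equation}\label{eq:moments}
\E_s\bar w_i^2\le s_i^2a_i(s)\,,\qquad\exp(\E_s\ln\kappa_i)\ge s_ia_i(s)/3\,.
\end{equation}
The different powers of $s_i$ in these two bounds are what drives the argument.

Set $Z_i=z_i^2+z_i'^2$ and $\beta=3\max(A^8,e^{320})$. The map
\[
s\longmapsto\left(\sqrt{\frac{\beta}{\beta\vee a_i(s)Z_i}}\right)_{i\le N}
\]
is continuous from $[0,1]^N$ to $(0,1]^N$. By Brouwer's theorem, it has a fixed point $s$. Let $I=\{i:s_i<1\}$ and $y_i=s_i^2a_i(s)Z_i$. Then $y_i\le\beta$ for all $i$, with equality on $I$.

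\emph{Its cost.} By \eqref{eq:xi}, the law of $p$ under $\E_s$ is at most $e^c$ times its law under $\E_{\mathbf 1}$, where
\[
c=\sum_{i\in I}\Big(\ln A+\frac18\ln\frac1{s_i}\Big)\,.
\]
Jensen's inequality and the hypothesis then give
\begin{equation}\label{eq:pac}
\E_s\ln\Psi_\pm(z)\le5M+c\,,\qquad\E_s\ln\Psi_\pm(z')\le5M+c\,.
\end{equation}
Add these four inequalities and use \eqref{eq:prod}. By the convexity of $u\mapsto\ln(1+e^u)$ and \eqref{eq:moments},
\[
\Sigma:=\sum_i\ln\Big(1+\frac{y_i}{3s_i}\Big)\le\sum_i\E_s\ln(1+\kappa_iZ_i)\le20M+4c\,.
\]
Each $i\in I$ contributes at least $\ln(\beta/3)+\ln(1/s_i)$ to $\Sigma$. Hence $\Sigma\ge8c$ and $\Sigma\ge320|I|$, and it follows that
\[
\Sigma\le40M\,,\qquad c\le5M\,,\qquad|I|\le M/8\,.
\]
Since $y_i\le\beta$ and $s_i\le1$, we also have $\sum_iy_i\le\beta\Sigma/\ln(1+\beta/3)\le\beta M$.

\emph{Conclusion.} Take $\pi'=\pi_s$. Then $\pi'\le2^{|I|}\pi\le e^{M/8}\pi$, and $\E_{\pi'}w=\E_s\bar w$. We use the inequality $\ln(1+u+u^2)\ge u-u^2$, valid for all real $u$, together with \eqref{eq:pac} and \eqref{eq:moments}:
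\[
\pm\langle\E_s\bar w,z\rangle\le\E_s\ln\Psi_\pm(z)+\sum_iz_i^2\,\E_s\bar w_i^2\le(10+\beta)M\,.
\]
The same bound holds for $z'$, which proves (b).
\end{proof}

\subsection{Proofs from Section~\ref{sec:conf}}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Take an estimator whose deviation probabilities are all below $e^{-m}\le1/4$. Let $E_f=\{\|\hat f-f\|\le t\}$, and let $P_f$ be the Gaussian law of the responses. By Cauchy--Schwarz, for $f,g\in\cF$,
\[
9/16\le P_f(E_f)^2\le e^{|f(\bx)-g(\bx)|^2}P_g(E_f)\,.
\]
The events $E_f$ of a family with mutual distances above $2t$ are disjoint, so $g=0$ gives (G2). If $\|f\|>t$, then $P_{-f}(E_f)\le e^{-m}$. Taking $g=-f$ gives $4|f(\bx)|^2\ge m-\ln(16/9)>m/2$, which implies (G1). Finally, $\E\,\alpha^{\sG}(\bX,t)\le e^{-2m}$ for a sample of size $n$, and Markov's inequality gives the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
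We may assume $k<n$. Let $E=\{\bx\in\cX^{2n}:\dft(\bx)>k\}$ and $\gamma=\mu^{\otimes2n}(E)$. By Lemma~\ref{lem:good}, $\gamma\le e^{-m}$. We claim that also $\gamma\le e^{-3k/8}$.

Suppose $\gamma>0$. Let $Z$ have law $\mu^{\otimes2n}(\cdot\mid E)$, and let $q_i$ be the $\mu$-density of $Z_i$ given $Z_1,\dots,Z_{i-1}$. Generate $Z$ sequentially together with variables $Z_i'\in\cX\cup\{\dagger\}$. Given the past, $(Z_i,Z_i')$ is a maximal coupling of $q_i\mu$ and $\frac12\mu+\frac12\delta_\dagger$. The $Z_i'$ are then i.i.d. Let $\nu$ be the number of $i$ with $Z_i'\notin\{Z_i,\dagger\}$. Since $(\frac12-q)_+\le q\ln q-q+1$, the chain rule for relative entropy gives
\[
\E\nu\le\sum_i\E\int(\tfrac12-q_i)_+\,d\mu\le\sum_i\E\int q_i\ln q_i\,d\mu=\ln(1/\gamma)\,.
\]
With probability at least $\frac12\cdot\frac34$, at least $n$ of the $Z_i'$ lie in $\cX$, and the first $n$ of them form a good design. On this event, adding $\nu$ points makes $Z$ good, so $\nu>k$. Hence $3k/8\le\ln(1/\gamma)$, as claimed.

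The two bounds imply $\gamma\le e^{-(k+m)/6}$. By Hoeffding's inequality,
\[
\P(|S|<N/4)\le e^{-N/8}\le e^{-K(k+m)/16}\,.
\]
If $|S|\ge N/4$, then $\bX_S$ contains $\lfloor K/8\rfloor\ge K/16$ disjoint blocks of length $2n$, which are independent given $S$. Its defect can exceed $k$ only if all of them are in $E$. This has probability at most $e^{-K(k+m)/96}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $Q=\{f\in\cF:\|f\|\le Rt,\ |f(\bx)|\le r\}$, a symmetric convex set. Let $\bx'$ consist of at most $k$ points whose addition makes $\bx$ good, and let $Q(\bx')=\{f(\bx'):f\in Q\}$. Apply the volume bound to the gauge of $Q(\bx')$ on its span, modulo the kernel of this gauge. It provides at most $(1+2R)^k$ functions $f_j\in Q$ such that every $f\in Q$ satisfies $(f-f_j)(\bx')=g(\bx')/R$ for some $j$ and some $g\in Q$.

The function $h=(f-f_j-g/R)/3$ belongs to $Q$ and vanishes on $\bx'$. By (G2), the set of all such functions is covered by at most $2e^{r^2}$ balls of radius $2t$, with centers $h_i$. So $f$ is within $t+6t$ of one of the points $f_j+3h_i$. For each of these points, the Hahn--Banach theorem gives a form in $B^*$ that attains its seminorm. The set $\cL'$ of these forms has the required properties.
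\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
By rescaling, take $\sigma=1$. We may assume $\sG_n(\delta)<\infty$, and we use the notation of Section~\ref{subsec:gauss}. For a universal $C_0\ge28$ to be chosen, set
\[
R=C_0\Lambda,\qquad b=\ln(3R),\qquad k_j=2^jm,\qquad M_j=16bk_j,\qquad H=\{f\in\cF:\|f\|\le Rt\}\,.
\]
Let $J\ge0$ be the least integer with $k_J\ge D$, so that $J\le2\Lambda$. Once $C_0$ is fixed, the constant $C$ can be chosen to ensure $K\ge1000b$. We show that $W(1)\le2Rt$ with probability at least $1-\delta/4$. Letting $t$ decrease to $\sG_n(\delta)$ then gives the result.

\emph{Step 1: the design.} Call $S$ \emph{$0$-regular} if $\bX_S$ is good. For $j\ge1$, call it \emph{$j$-regular} if $\dft(\bX_S)\le k_j$. By Lemma~\ref{lem:defect} and Markov's inequality,
\begin{equation}\label{eq:regular}
\pi(S\text{ is not $j$-regular})\le e^{-M_j/4}\qquad\text{for all }j\in\llbracket0,J\rrbracket\,,
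\end{equation}
except on an event of probability at most $\sum_j2e^{(4b-K/100)k_j}\le\delta/4$. We fix a design satisfying \eqref{eq:regular}.

\emph{Step 2: weights.} Let $j\ge1$ and let $S$ be $j$-regular. Lemma~\ref{lem:cover} with $r=\sqrt{M_j}/4$ provides a set $\cL_{j,S}$ of cardinality at most $2e^{M_j/8}\le e^{M_j/4}$. In all other cases, including $j=0$, let $\cL_{j,S}=\{0\}$. Put $q_{j,S}(f)=\max_{\ell\in\cL_{j,S}}\ell(f)$. For every $j\ge0$, every $j$-regular $S$ and every $f\in H$,
\begin{equation}\label{eq:norm}
\|f\|\le q_{j,S}(f)+t_j\Big(1+\frac{|f(\bX_S)|}{\sqrt{M_j}}\Big)\,,
\end{equation}
where $t_0=12t\sqrt b$ and $t_j=56t$ for $j\ge1$. For $j\ge1$, this follows by applying Lemma~\ref{lem:cover} to $f/\max(1,|f(\bX_S)|/r)$. For $j=0$, use (G1) in the same way, with $r=\sqrt m/3$.

Let $\ell\in B^*$. We claim that there is a vector $w^{j,\ell}(S)$, vanishing outside $S$ and of squared norm at most $M_j$, such that
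\begin{equation}\label{eq:weights}
\ell(f)\le q_{j,S}(f)+t_j\Big(1+\frac{\langle w^{j,\ell}(S),f(\bX)\rangle}{M_j}\Big)\qquad\text{for all }f\in H\,.
\end{equation}
The left side minus the right side is concave in $f$ on a convex set, and is affine in the vector, which ranges over a compact ball. By the Kneser--Fan minimax theorem \cite{Fan}, the minimum over the vector and the supremum over $f$ can be exchanged. The claim then follows from \eqref{eq:norm}. If $S$ is not $j$-regular, we set $w^{j,\ell}(S)=0$.

\emph{Step 3: the test.} There is a set of at most $e^{M_J}$ forms in $B^*$ whose maximum is at least $Rt/2$ at every $h\in H$ with $\|h\|=Rt$. If $D<n$, this is the definition of $D$. If $D=n$, apply Lemma~\ref{lem:cover} to the empty design, with $r=0$ and $k=n$. Let $\Pi_J$ be the uniform law on this set. For $1\le j\le J$, let $\Pi_{j-1}$ be the law obtained by drawing $S\sim\pi$ and then a uniform element of $\cL_{j,S}$. All these laws have finite support. Define
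\[
\phi(z)=\sum_{j=0}^Je^{-2M_j}\int\big(\cE_{w^{j,\ell}}(z)-1\big)\,d\Pi_j(\ell)\,.
\]
By Proposition~\ref{prop:key}(a), all the terms are non-negative. Moreover, for $\tau\le1$ and a noise in $\cP_\tau$,
\[
\E\phi(\varepsilon)\le\sum_je^{-2M_j}\big(e^{\tau^2M_j}-1\big)\le\tau^2\sum_je^{-M_j}\le\tau^2\delta/4\,.
\]
So $\phi$ is a test.

\emph{Step 4: its width.} Suppose that $f,g\in\cC_{\phi,1}(y)$ and $\|f-g\|>2Rt$. Put $z=y-g(\bX)$, $z'=y-f(\bX)$, and $h=\vartheta(f-g)$ with $\vartheta=Rt/\|f-g\|<1/2$. Then $h\in H$, $\|h\|=Rt$ and $h(\bX)=\vartheta(z-z')$. Consider the upper quantiles
\[
v_j=\max\big\{v:\ \Pi_j(\ell(h)\ge v)\ge e^{-M_j}\big\}\,,\qquad v_{-1}=0\,.
\]
We have $|v_j|\le Rt$ and $v_J\ge Rt/2$. We now bound $v_j-v_{j-1}$.

Since $\phi(z)\le1$ and $\phi(z')\le1$, the $\Pi_j$-average of $\cE_{w^{j,\ell}}(z)+\cE_{w^{j,\ell}}(z')$ is at most $4e^{2M_j}$. Hence there is a form $\ell$ with $\ell(h)\ge v_j$ for which this sum is at most $4e^{3M_j}\le e^{4M_j}$. Proposition~\ref{prop:key}(b) gives $\pi'\le e^{M_j/8}\pi$ with
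\begin{equation}\label{eq:linear}
\E_{S\sim\pi'}\langle w^{j,\ell}(S),h(\bX)\rangle\le C_1M_j\,.
\end{equation}

Call $S$ \emph{exceptional} if it is not $j$-regular or if $q_{j,S}(h)>v_{j-1}$. The second case does not occur for $j=0$. For $j\ge1$, the definitions of $\Pi_{j-1}$ and $v_{j-1}$ give
\[
\pi\big(q_{j,S}(h)>v_{j-1}\big)\le e^{M_j/4}\,\Pi_{j-1}\big(\{\ell':\ell'(h)>v_{j-1}\}\big)\le e^{M_j/4-M_{j-1}}=e^{-M_j/4}\,.
\]
With \eqref{eq:regular}, this shows that $\pi'(S\text{ is exceptional})\le2e^{-M_j/8}\le2/R$. For every $S$, we have
\[
\ell(h)\le v_{j-1}+t_j\Big(1+\frac{\langle w^{j,\ell}(S),h(\bX)\rangle}{M_j}\Big)+2Rt\,\ind_{\{S\text{ is exceptional}\}}\,.
\]
For $j$-regular $S$, this follows from \eqref{eq:weights} and $q_{j,S}(h)\le Rt$. For the other subsets, it follows from $\ell(h)\le Rt$. Averaging under $\pi'$ and using \eqref{eq:linear}, we obtain
\[
v_j\le v_{j-1}+(1+C_1)t_j+4t\,.
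\]
Summing over $j\in\llbracket0,J\rrbracket$ gives, for a universal $C_2$ that does not depend on $C_0$,
\[
\frac{C_0\Lambda}2\le C_2\Big(\Lambda+\sqrt{\ln(3C_0\Lambda)}\Big)\,.
\]
If $C_0$ is large enough, this fails for every $\Lambda\ge1$. All the sets $\cC_{\phi,1}(y)$ therefore have diameter at most $2Rt$.
\end{proof}

\end{document}
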